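\documentclass[a4paper]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\begin{document}
\title[Local and nonlocal optimal design with a gradient cost]{Local and nonlocal optimal design for the $p$-Laplacian with a gradient cost: simple laminates suffice for $p\geq4/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the simultaneous control of the source and the diffusion coefficient of a $p$-Laplace equation in dimension $N\geq2$. The coefficient lies between two positive constants and its integral is bounded from above. The cost contains a general function of the state, a penalty on the source, and a convex, nondecreasing, Lipschitz function of $|\nabla u|^{p}$. For every $p\geq4/3$ and every contrast, we prove that the relaxation of this problem is the explicit problem posed on simple laminates. The reason is a comparison theorem: any mixture can be replaced by a simple laminate that has the same mean gradient and flux, uses no more of the good conductor, and increases none of these gradient costs. Without the gradient term and the integral bound, the relaxation result holds for all $p>1$. In both cases we also prove that a nonlocal version of the problem has solutions, and that it converges to the relaxed problem when the horizon tends to zero. The nonlocal operator is built on the quadratic mean of the difference quotients, and it is the usual one when $p=2$.
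\end{abstract}
\maketitle

\section{Introduction\label{S1}}

Nonlocal diffusion models replace derivatives by difference quotients, averaged over distances smaller than a \textit{horizon}. They are attractive in optimal control because nonlocal problems often have solutions when their classical counterparts do not. To use them as approximations, one has to identify their limit when the horizon vanishes.

Mu\~{n}oz \cite{Mu} did this for the control in the source of a $p$-Laplace equation with a fixed coefficient $h$. His cost contains a weighted integral of $|\nabla u|^{p}$, which he passes to the limit for $p=2$. He also points out that the coefficient could serve as a control. That problem is of a different nature. Minimizing sequences of coefficients oscillate, the local problem need not have a solution \cite{Murat}, and the gradient term depends on the oscillations of the state. For $p\neq2$, even the local problem that should appear in the limit has to be found. The purpose of this article is to find it and to prove that nonlocal problems converge to it.

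\subsection{Hypotheses}

Let $\Omega\subset\mathbb{R}^{N}$, $N\geq2$, be a bounded Lipschitz domain, $1<p<\infty$ and $p'=p/(p-1)$. In any Hilbert space we write $J(v)=|v|^{p-2}v$, with $J(0)=0$. The boundary datum $u_{0}$ is a Lipschitz function on $\mathbb{R}^{N}$.

The sources belong to a nonempty closed convex set $\mathcal{U}\subset L^{p'}(\Omega)$, which may be a single point. Given $0<\alpha_{1}<\alpha_{2}$ and $\alpha_{1}|\Omega|<V\leq\alpha_{2}|\Omega|$, the coefficients belong to
\[
\mathcal{H}=\Big\{h\in L^{\infty}(\Omega):\alpha_{1}\leq h\leq\alpha_{2},\ \int_{\Omega}h\,dx\leq V\Big\}.
\]
Thus $V$ limits the amount of the good conductor $\alpha_2$, and $V=\alpha_{2}|\Omega|$ imposes no limit.

The cost involves the following data:
\begin{itemize}
\item a constant $\beta>0$ and a bounded continuous weight $\gamma\geq0$ on $\Omega$;
\item a Carath\'{e}odory function $G$ with $0\leq G(x,u)\leq G_{0}(x)+c|u|^{p}$, where $G_{0}\in L^{1}(\Omega)$;
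\item a convex, nondecreasing, Lipschitz function $\Phi$ on $[0,\infty)$ with $\Phi(0)=0$.
\end{itemize}
The choice $\Phi(y)=y$ gives the gradient term of \cite{Mu}. The choice $\Phi(y)=(y-y_{0})_{+}$ penalizes gradients above a threshold.

The kernels $k_{\delta}\geq0$ are radial, supported in $B(0,\delta)$, and satisfy $\int k_{\delta}\,dz=N$. With $q=\min\{p,2\}$, we assume that for some $s\in(0,1)$ and $c_{\delta}>0$
\begin{equation}
k_{\delta}(z)\geq c_{\delta}|z|^{-N+(1-s)q}\quad\text{for }0<|z|<\delta/2.\label{kernel}
\end{equation}
This bound is used only to prove existence of optimal controls for fixed $\delta$.

Let $\mathcal{E}_{\delta}=L^{2}(B(0,\delta),k_{\delta}\,dz)$, with scalar product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. We identify $\xi\in\mathbb{R}^{N}$ with the function $z\mapsto\xi\cdot z/|z|$. This is an isometry, and the orthogonal projection onto $\mathbb{R}^{N}$ is $Pv=\int k_{\delta}(z)v(z)z/|z|\,dz$. The nonlocal gradient $D_{\delta}u(x)$ is the function
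\[
z\mapsto\frac{u(x+z)-u(x)}{|z|},
\]
and the energy space is
\[
X_{0}^{\delta}=\{w\in L^{p}(\mathbb{R}^{N}):w=0\text{ outside }\Omega,\ D_{\delta}w\in L^{p}(\Omega;\mathcal{E}_{\delta})\}.
\]
The local case corresponds to $\delta=0$, with $\mathcal{E}_{0}=\mathbb{R}^{N}$, $D_{0}=\nabla$ and $X_{0}^{0}=W_{0}^{1,p}(\Omega)$. All norms $\Vert\cdot\Vert_{p}$ are taken over $\Omega$.

\subsection{Formulation of the problems}

\subsubsection{The nonlocal and the local problem}

For $\delta\geq0$, the state associated with $(h,g)\in\mathcal{H}\times\mathcal{U}$ is the function $u\in u_{0}+X_{0}^{\delta}$ such that
\begin{equation}
\int_{\Omega}h\,\langle J(D_{\delta}u),D_{\delta}w\rangle\,dx=\int_{\Omega}gw\,dx\quad\text{for all }w\in X_{0}^{\delta}.\label{state}
\end{equation}
For $\delta=0$ this is $-\operatorname{div}(h|\nabla u|^{p-2}\nabla u)=g$. The problem $(\mathcal{P}^{\delta})$ is to minimize
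\[
I_{\delta}(h,g)=\int_{\Omega}\Big(G(x,u)+\beta|g|^{p'}+\gamma\,\Phi(|D_{\delta}u|^{p})\Big)dx
\]
over $\mathcal{H}\times\mathcal{U}$. We denote the infimum by $i_{\delta}$.

For $p=2$, the operator in (\ref{state}) is that of \cite{Mu}; see Subsection \ref{p2}. For $p\neq2$ the two differ. We take the $p$-th power of the quadratic mean of the difference quotients, which is the nonlocal gradient norm of \cite{GO}, whereas \cite{Mu} takes the mean of their $p$-th powers.

\subsubsection{The problem on simple laminates}

For $\xi_{1},\xi_{2}\in\mathbb{R}^{N}$ we always write $\sigma_{i}=\alpha_{i}J(\xi_{i})$. The pair $(\xi_{1},\xi_{2})$ is \textit{compatible} if
\begin{equation}
(\xi_{1}-\xi_{2})\cdot(\sigma_{1}-\sigma_{2})=0.\label{comp}
\end{equation}
This is the transmission condition across a flat interface between the two materials. A \textit{simple laminate} is a triple $(\theta,\xi_{1},\xi_{2})$, where the pair is compatible and $\theta\in[0,1]$ is the proportion of $\alpha_{1}$. Its mean gradient and mean flux are
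\begin{equation}
\xi=\theta\xi_{1}+(1-\theta)\xi_{2},\qquad\sigma=\theta\sigma_{1}+(1-\theta)\sigma_{2}.\label{means}
\end{equation}

Let $\mathcal{A}^{lam}$ be the set of $(g,u,\theta,\xi_{1},\xi_{2})$ such that $g\in\mathcal{U}$, $u\in u_{0}+W_{0}^{1,p}(\Omega)$, and $(\theta,\xi_{1},\xi_{2})$ is a measurable field of simple laminates with
\[
\xi=\nabla u,\qquad-\operatorname{div}\sigma=g,\qquad\int_{\Omega}\big(\theta\alpha_{1}+(1-\theta)\alpha_{2}\big)dx\leq V.
\]
The problem $(\mathcal{P}^{lam})$ is to minimize over $\mathcal{A}^{lam}$ the functional
\[
I^{lam}=\int_{\Omega}\Big(G(x,u)+\beta|g|^{p'}+\gamma\big[\theta\Phi(|\xi_{1}|^{p})+(1-\theta)\Phi(|\xi_{2}|^{p})\big]\Big)dx.
\]

\smallskip

For $p=2$ and costs without the gradient, the fact that simple laminates relax the local problem goes back to Raitums \cite{Ra} and to Murat and Tartar \cite{MT}. Tartar \cite{Ta94} raised the problem of a quadratic cost in the gradient, which was solved in \cite{Gr,LV,Pe01}. These papers allow a target gradient and a prescribed volume, which we do not. For more general gradient costs and linear equations, \cite{CCM} gives a relaxation whose integrand is in general not explicit.

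For $p\neq2$, Casado-D\'{\i}az, Conca and V\'{a}squez-Varas \cite{CCV} relaxed the problem in which the cost is the energy of the state equation. The works closest to ours are those of Milton and Serkov \cite{MS} and of Pedregal \cite{Pe15}. The first bounds the mean flux of a nonlinear composite by compensated compactness, and finds that simple laminates reach the bounds in many cases but not in all. The second gives a necessary condition and a sufficient condition for weak limits when $p=4$. We know of no published explicit relaxation for $p\neq2$ with a gradient cost other than the energy.

On the nonlocal side, source control was studied in \cite{DG,Mu}. The local limit of control in the coefficient was studied for costs of compliance type in \cite{AM,AMR,EB,MSS}.

Like \cite{MS}, we follow Tartar's method \cite{Ta79}: we combine pointwise inequalities with the weak continuity of the product of gradient and flux. Our contribution is the explicit construction of two sharp inequalities for one and the same laminate. Together they control the amount of material and all the gradient costs at once.

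\subsection{Results and organization}

The main result is Theorem \ref{main}. It assumes that
\begin{equation}
p\geq4/3,\qquad\text{or}\qquad1<p<4/3,\quad\Phi=0,\quad V=\alpha_{2}|\Omega|.\label{range}
\end{equation}
It states that $(\mathcal{P}^{lam})$ has a solution and that
\[
\lim_{\delta\rightarrow0}i_{\delta}=i_{0}=\min_{\mathcal{A}^{lam}}I^{lam}.
\]
Moreover, the nonlocal optimal sources, states and fluxes converge, along subsequences, to those of a solution of $(\mathcal{P}^{lam})$. There is no restriction on the contrast $\alpha_{2}/\alpha_{1}$, no upper bound on $p$, and no relation between the horizon and the scale of the design.

We do not treat a gradient term or a resource constraint when $p<4/3$. Nor do we make any claim about the limit for the operator of \cite{Mu} when $p\neq2$.

Section \ref{S2} contains the preliminaries and the existence of nonlocal optimal controls (Theorem \ref{exist}). Section \ref{S3} is the core of the paper. It is finite-dimensional and proves the comparison with simple laminates (Theorem \ref{compare}). In Section \ref{S4} we pass to the limit in the state equation (Theorem \ref{lower}). Section \ref{S5} deals with the control problem.

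\section{Preliminary results and well-posedness\label{S2}}

\subsection{Preliminaries\label{prel}}

\begin{enumerate}
\item \label{mono}\textit{Monotonicity.} In any Hilbert space,
\[
\langle J(v)-J(v'),v-v'\rangle\geq c_{p}(|v|+|v'|)^{p-2}|v-v'|^{2}.
\]
By H\"{o}lder's inequality, if $v,v'$ are bounded in $L^{p}$ and the integral of the left side is small, then $\Vert v-v'\Vert_{p}$ is small, uniformly in the Hilbert space. Also, $J:L^{p}\rightarrow L^{p'}$ is uniformly continuous on bounded sets.

\item \label{cons}\textit{Consistency.} If $v$ is Lipschitz, then $|D_{\delta}v-\nabla v|$ is uniformly bounded and tends to zero at every point of differentiability. The convergence is uniform if $v\in C_{c}^{\infty}$. For $\varphi\in C_{c}^{\infty}(\Omega)$ and small $\delta$, a change of variables gives
\[
\int_\Omega\varphi\,PD_{\delta}u\,dx=-\int_\Omega u\,PD_{\delta}\varphi\,dx .
\]
Hence, if $\delta_{j}\rightarrow0$, $u^{j}\rightarrow u$ in $L^{p}(\Omega)$ and $\Vert D_{\delta_{j}}u^{j}\Vert_{p}$ is bounded, then $u\in W^{1,p}(\Omega)$ and $PD_{\delta_{j}}u^{j}\rightharpoonup\nabla u$ in $L^{p}$.

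\item \label{cpt}\textit{Compactness.} We use Ponce's theorem \cite[Th. 1.2]{Po}, which extends a result of \cite{BBM}. Put
\[
[v]_{\delta}^{q}=\int_{\mathbb{R}^{N}}\int k_{\delta}(z)\frac{|v(x+z)-v(x)|^{q}}{|z|^{q}}\,dz\,dx .
\]
For $N\geq2$, $q>1$ and $\delta_{j}\rightarrow0$, the theorem implies that a sequence with $\Vert v^{j}\Vert_{L^q(\mathbb{R}^N)}+[v^{j}]_{\delta_{j}}$ bounded is relatively compact in $L^{q}$ of any ball, with limits in $W^{1,q}$.

Given $w\in X_{0}^{\delta}$, let $v=|w|^{p/q-1}w$. By symmetry, and at the price of a factor $2$, we may restrict the integral defining $[v]_{\delta}^q$ to the pairs with $|w(x+z)|\leq|w(x)|$ and $x\in\Omega$. Since $q\leq2$, this gives
\begin{equation}
[v]_{\delta}^{q}\leq c\int_{\Omega}|w|^{p-q}|D_{\delta}w|^{q}dx\leq c\Vert w\Vert_{p}^{p-q}\Vert D_{\delta}w\Vert_{p}^{q}.\label{power}
\end{equation}
Therefore, if $\delta_{j}\rightarrow0$, $w^j\in X_0^{\delta_j}$ and $\Vert w^{j}\Vert_{p}+\Vert D_{\delta_{j}}w^{j}\Vert_{p}$ is bounded, a subsequence converges in $L^{p}$ to some $w$. By item \ref{cons}, $w\in W^{1,p}(\Omega)$. Its trace vanishes, because the extension of $|w|^{p/q-1}w$ by zero belongs to $W^{1,q}$. So $w\in W_{0}^{1,p}(\Omega)$.

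The usual argument by contradiction now gives $\delta_{0}>0$ and $c$ such that
\begin{equation}
\Vert w\Vert_{p}\leq c\Vert D_{\delta}w\Vert_{p}\quad\text{for }w\in X_{0}^{\delta},\ 0\leq\delta\leq\delta_{0}.\label{poin}
\end{equation}
For fixed $\delta>0$, (\ref{kernel}) and (\ref{power}) bound $v$ in $W^{s,q}$. Hence $X_{0}^{\delta}$ embeds compactly in $L^{p}(\Omega)$ by \cite[Th. 7.1]{DPV}.
\end{enumerate}

From now on $0\leq\delta\leq\delta_{0}$.

\subsection{The state equation and the nonlocal optimal controls}

The space $X_{0}^{\delta}$ is reflexive. Equation (\ref{state}) is the Euler equation of $\int_{\Omega}(h|D_{\delta}u|^{p}/p-gu)\,dx$, which is strictly convex and coercive on $u_{0}+X_{0}^{\delta}$ by (\ref{poin}). So it has a unique solution. Testing with $u-u_{0}$ gives
\begin{equation}
\Vert u\Vert_{p}+\Vert D_{\delta}u\Vert_{p}\leq c\big(1+\Vert g\Vert_{p'}^{1/(p-1)}\big),\label{apriori}
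\end{equation}
with $c$ independent of $\delta$ and $h$.

\begin{theorem}
\label{exist}For $1<p<\infty$ and $0<\delta\leq\delta_{0}$, the problem $(\mathcal{P}^{\delta})$ has a solution.
\end{theorem}

\begin{proof}
Let $(h^{j},g^{j})$ be a minimizing sequence with states $u^{j}$, and write $D=D_{\delta}$. Along a subsequence, $h^{j}\rightharpoonup h\in\mathcal{H}$ weakly-$\ast$ and $g^{j}\rightharpoonup g\in\mathcal{U}$. Also $u^{j}\rightarrow u^{\ast}\in u_{0}+X_{0}^{\delta}$ in $L^{p}$.

If $\psi(x,z)$ is bounded and vanishes for small $|z|$, then $\langle\psi,Du^{j}\rangle\rightarrow\langle\psi,Du^{\ast}\rangle$ strongly in $L^{p}(\Omega)$. Such $\psi$ are dense in $L^{p'}(\Omega;\mathcal{E}_{\delta})$, so $h^{j}Du^{j}\rightharpoonup hDu^{\ast}$. Let $u$ be the state of $(h,g)$. Then
\begin{align*}
&\int_{\Omega}h^{j}\langle J(Du^{j})-J(Du),D(u^{j}-u)\rangle dx\\
&\qquad=\int_{\Omega}g^{j}(u^{j}-u)dx-\int_{\Omega}h^{j}\langle J(Du),D(u^{j}-u)\rangle dx\\
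&\qquad\rightarrow\int_{\Omega}g(u^{\ast}-u)dx-\int_{\Omega}h\langle J(Du),D(u^{\ast}-u)\rangle dx=0.
\end{align*}
By monotonicity $Du^{j}\rightarrow Du$ strongly, and $u^{\ast}=u$. The terms with $G$ and $\Phi$ converge, and the term with $g$ is lower semicontinuous.
\end{proof}

\section{Comparison with simple laminates\label{S3}}

Throughout this section
\[
\kappa=1-\frac{2}{p}\in(-1,1),\qquad\text{so that}\qquad\frac{1}{p'}=\frac{1+\kappa}{2},\quad\frac{1}{p}=\frac{1-\kappa}{2}.
\]
The condition $p\geq4/3$ reads $\kappa\geq-1/2$.

\subsection{Compatible pairs}

Let $(\xi_{1},\xi_{2})$ be a nonzero compatible pair. By (\ref{comp}), neither vector vanishes. Put
\[
\mu_{i}=\alpha_{i}|\xi_{i}|^{p-2},\qquad E_{i}=\xi_{i}\cdot\sigma_{i},
\]
so that $\sigma_{i}=\mu_{i}\xi_{i}$.

There is a unit vector $n$ such that $\xi_{1}-\xi_{2}$ is a multiple of $n$ and $(\sigma_{1}-\sigma_{2})\cdot n=0$. If $\xi_{1}=\xi_{2}$, we take $n\perp\xi_{1}$. Thus
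\begin{equation}
\xi_{i}=\tau+\nu_{i}n,\qquad\tau\perp n,\qquad\mu_{1}\nu_{1}=\mu_{2}\nu_{2}.\label{frame}
\end{equation}
The function $\nu\mapsto(|\tau|^{2}+\nu^{2})^{p/2-1}\nu$ is odd and strictly increasing. Hence, for a suitable sign of $n$, either $\nu_{1}>\nu_{2}>0$ or $\nu_{1}=\nu_{2}=0$. In both cases
\[
\mu_{1}<\mu_{2},\qquad\xi_{1}\cdot\xi_{2}>0,\qquad|\sigma_{1}|\leq|\sigma_{2}|.
\]
For every simple laminate, therefore,
\begin{equation}
|\xi_{2}|\leq|\xi|\leq|\xi_{1}|\leq(\alpha_{2}/\alpha_{1})^{1/(p-1)}|\xi_{2}|,\qquad\xi\cdot\sigma=\theta E_{1}+(1-\theta)E_{2},\label{sizes}
\end{equation}
where the last identity follows from (\ref{comp}).

Define $d>0$, $C$, $S$ and $t$ by
\[
e^{2d}=\frac{\mu_{2}}{\mu_{1}},\qquad C=\cosh d,\qquad S=\sinh d,\qquad\frac{E_{1}-E_{2}}{E_{1}+E_{2}}=t\,\frac{S}{C}.
\]
These numbers do not change if we multiply both $\xi_{i}$, or both $\alpha_{i}$, by a positive constant. By such scalings we can arrange that $\xi_{1}\cdot\xi_{2}=1$, $\mu_{1}=e^{-d}$ and $\mu_{2}=e^{d}$. Then (\ref{comp}) reads $E_{1}+E_{2}=2C$, and we obtain the \textit{normal form}
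\begin{equation}
E_{1}=C+tS,\qquad E_{2}=C-tS,\qquad|\xi_{1}\wedge\xi_{2}|^{2}=E_{1}E_{2}-1=(1-t^{2})S^{2}.\label{normal}
\end{equation}
In particular $|t|\leq1$. We have $t=-1$ for layers in parallel ($\xi_{1}=\xi_{2}$), and $t=1$ for layers in series ($\sigma_{1}=\sigma_{2}$).

The optimal laminates will be selected by the sign of
\begin{equation}
\Gamma=2\kappa+(1+\kappa^{2})t+\frac{\kappa^{2}t(1-t^{2})}{1+(1-t^{2})S^{2}}.\label{Gamma}
\end{equation}
This is a continuous function of the nonzero pair. It equals $-(1-\kappa)^{2}$ at $t=-1$ and $(1+\kappa)^{2}$ at $t=1$.

\subsection{Calibrations}

A \textit{calibration} is a list $(a,b,K_{1},K_{2},M_{1},M_{2})$, with $a,b\in\mathbb{R}^{N}$ and $K_i,M_i\in\mathbb{R}$, such that
\begin{equation}
|\alpha_{i}r^{p-1}a+rb|\leq K_{i}\alpha_{i}r^{p}+M_{i}\quad\text{for all }r\geq0,\ i=1,2.\label{calib}
\end{equation}
It \textit{touches} a compatible pair if $a\cdot\sigma_{i}+b\cdot\xi_{i}=K_{i}E_{i}+M_{i}$ for $i=1,2$. Our calibrations come from the following inequality, which compares a function of $r^{p}$ with its tangent line.

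\begin{lemma}
\label{tangent}Let $A,B\in\mathbb{R}^{N}$ with $A+B\neq0$. Let $A_{0},B_{0}$ be their scalar components in the direction of $A+B$, and let $A_{\perp}$ be the part of $A$ orthogonal to $A+B$. Assume that
\[
\text{(a)}\quad A\cdot B\geq(2\kappa^{2}-1)|A||B|\qquad\text{or}\qquad\text{(b)}\quad2\kappa^{2}|A_{\perp}|^{2}\leq(1-\kappa^{2})A\cdot B.
\]
Then, for all $r\geq0$,
\[
|r^{p-1}A+rB|\leq\Big(\frac{A_{0}}{p'}+\frac{B_{0}}{p}\Big)r^{p}+\frac{A_{0}}{p}+\frac{B_{0}}{p'}.
\]
\end{lemma}

\begin{proof}
Put $r^{p}=e^{2x}$ and divide by $e^{x}$. We must show that $f\leq F$, where
\[
f(x)=|e^{\kappa x}A+e^{-\kappa x}B|,\qquad F=A_{0}T_{+}+B_{0}T_{-},\qquad T_{\pm}=\cosh x\pm\kappa\sinh x.
\]
Convexity of the exponential gives $T_{\pm}\geq e^{\pm\kappa x}$. This settles the cases $\kappa=0$, $A=0$ and $B=0$, which we now exclude.

(a) Let $c=A\cdot B/(|A||B|)$, so that $c>-1$. Then $f^{2}=2|A||B|(\cosh y+c)$, where $y=2\kappa x+\log(|A|/|B|)$. Differentiating twice,
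\[
\frac{f''}{f}=\kappa^{2}\Big(1+\frac{1-c^{2}}{(\cosh y+c)^{2}}\Big)\leq\frac{2\kappa^{2}}{1+c}\leq1.
\]
Since $F''=F$, $F(0)=f(0)$ and $F'(0)=f'(0)$, we obtain
\[
f(x)-F(x)=\int_{0}^{x}\sinh(x-x')\,(f''-f)(x')\,dx'\leq0.
\]

(b) We have $A_{0}B_{0}=A\cdot B+|A_{\perp}|^{2}\geq0$ and $A_{0}+B_{0}>0$, so $A_{0},B_{0}\geq0$. Moreover
\[
f^{2}=(A_{0}e^{\kappa x}+B_{0}e^{-\kappa x})^{2}+4|A_{\perp}|^{2}\sinh^{2}\kappa x.
\]
Using $T_{\pm}\geq e^{\pm\kappa x}$ and $T_{+}T_{-}=1+(1-\kappa^{2})\sinh^{2}x$, we get
\[
F^{2}-f^{2}\geq2(1-\kappa^{2})A_{0}B_{0}\sinh^{2}x-4|A_{\perp}|^{2}\sinh^{2}\kappa x.
\]
This is nonnegative by (b), because $|\sinh\kappa x|\leq|\kappa||\sinh x|$.
\end{proof}

\begin{lemma}
\label{two}Let $(\xi_{1},\xi_{2})$ be a nonzero compatible pair, and assume that $|\kappa|\leq1/2$ or $\kappa\Gamma\leq0$. Then the pair is touched by two calibrations such that
\begin{enumerate}
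\item[(I)] in the first, $K_{1}=K_{2}$ and $M_{2}-M_{1}$ is a positive multiple of $-\Gamma$;
\item[(II)] in the second, $M_{1}=M_{2}$ and $K_{1}-K_{2}$ is a positive multiple of $-\Gamma$.
\end{enumerate}
In both, $\mu_{i}a+b$ is a positive multiple of $\xi_{i}$. If $\Gamma=0$, then $a$ and $b$ are linearly independent.
\end{lemma}

\begin{proof}
If the $\alpha_{i}$ are multiplied by $\lambda>0$, we divide $a$ and $K_{i}$ by $\lambda$. If the $\xi_{i}$ are multiplied by $\lambda$, we replace $(a,b,M_{i})$ by $(\lambda a,\lambda^{p-1}b,\lambda^{p}M_{i})$. So we may use the normal form (\ref{normal}).

\textit{Step 1: the candidates.} For $l_{1},l_{2}>0$ put
\[
a=\frac{l_{2}\sigma_{2}-l_{1}\sigma_{1}}{2S},\qquad b=\frac{l_{1}\xi_{1}-l_{2}\xi_{2}}{2S},
\]
so that $\mu_{i}a+b=l_{i}\sigma_{i}$. Define $K_{i}$ and $M_{i}$ by
\[
K_{i}E_{i}=\frac{a\cdot\sigma_{i}}{p'}+\frac{b\cdot\xi_{i}}{p},\qquad M_{i}=\frac{a\cdot\sigma_{i}}{p}+\frac{b\cdot\xi_{i}}{p'}.
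\]
The touching identities are immediate. For the vectors
\begin{equation}
A=|\sigma_{i}|a,\qquad B=|\xi_{i}|b,\label{AB}
\end{equation}
the sum $A+B$ is a positive multiple of $\xi_{i}$, and $A_{0}=a\cdot\sigma_{i}$, $B_{0}=b\cdot\xi_{i}$. Hence (\ref{calib}), with $r$ replaced by $r|\xi_{i}|$, is exactly the conclusion of Lemma \ref{tangent} for (\ref{AB}).

\textit{Step 2: the choice of $l_{1},l_{2}$.} We have $a\cdot\sigma_{i}+b\cdot\xi_{i}=l_{i}E_{i}$ and
\[
a\cdot\sigma_{1}-b\cdot\xi_{1}=\frac{l_{2}-Cl_{1}E_{1}}{S},\qquad a\cdot\sigma_{2}-b\cdot\xi_{2}=\frac{Cl_{2}E_{2}-l_{1}}{S}.
\]
Since $CE_{1}-1=S(S+tC)$ and $CE_{2}-1=S(S-tC)$, it follows that
\begin{equation}
2(K_{1}-K_{2})=l_{1}\frac{m_{2}}{E_{2}}-l_{2}\frac{m_{1}}{E_{1}},\qquad2(M_{2}-M_{1})=l_{2}m_{2}-l_{1}m_{1},\label{diffs}
\end{equation}
where
\begin{align*}
m_{1}&=E_{1}+\kappa(S+tC)=C(1+\kappa t)+S(\kappa+t),\\
m_{2}&=E_{2}-\kappa(S-tC)=C(1+\kappa t)-S(\kappa+t).
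\end{align*}
These numbers are positive, because $(1+\kappa t)^{2}-(\kappa+t)^{2}=(1-\kappa^{2})(1-t^{2})\geq0$ and $C>S$. Using $(S+tC)^{2}=E_{1}^{2}-(1-t^{2})$ and $(S-tC)^{2}=E_{2}^{2}-(1-t^{2})$, we compute
\begin{gather}
m_{1}m_{2}=C^{2}(1-\kappa^{2})(1-t^{2})+(\kappa+t)^{2},\label{id1}\\
\frac{m_{1}}{E_{1}}-\frac{m_{2}}{E_{2}}=\frac{2\kappa SC(1-t^{2})}{E_{1}E_{2}},\qquad\frac{m_{1}^{2}}{E_{1}}-\frac{m_{2}^{2}}{E_{2}}=2S\Gamma.\label{id2}
\end{gather}
We choose
\[
\text{(I)}\quad(l_{1},l_{2})=\Big(\frac{m_{1}}{E_{1}},\frac{m_{2}}{E_{2}}\Big),\qquad\text{(II)}\quad(l_{1},l_{2})=\frac{(m_{2},m_{1})}{\sqrt{E_{1}E_{2}}}.
\]
By (\ref{diffs}) and (\ref{id2}), the $K_{i}$ and $M_{i}$ have the stated properties.

For general $l_{i}$ one has
\[
4S^{2}a\cdot b=(l_{1}-l_{2})(l_{2}E_{2}-l_{1}E_{1}),\qquad2|a\wedge b|=l_{1}l_{2}\sqrt{1-t^{2}}.
\]
The two choices therefore give the same values,
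\begin{equation}
a\cdot b=-\frac{\kappa C(1-t^{2})(\kappa+t)}{E_{1}E_{2}},\qquad|a\wedge b|=\frac{m_{1}m_{2}\sqrt{1-t^{2}}}{2E_{1}E_{2}}.\label{ab}
\end{equation}
If $\Gamma=0$, then $|t|<1$, so $a\wedge b\neq0$. It remains to check (a) or (b) of Lemma \ref{tangent}.

\textit{Step 3: the case $|\kappa|\leq1/2$.} By (\ref{id1}),
\[
m_{1}m_{2}\geq2C\sqrt{(1-\kappa^{2})(1-t^{2})}\,|\kappa+t|.
\]
So (\ref{ab}) gives $\sqrt{1-\kappa^{2}}\,|a\cdot b|\leq|\kappa||a\wedge b|$, that is, $|a\cdot b|\leq|\kappa||a||b|$. Since $-|\kappa|\geq2\kappa^{2}-1$ for $|\kappa|\leq1/2$, condition (a) holds.

\textit{Step 4: the case $\kappa\neq0$, $\kappa\Gamma\leq0$.} For the vectors (\ref{AB}) we have $A\cdot B=E_{i}\,a\cdot b$ and
\[
|A_{\perp}|=|a\wedge\sigma_{i}|=\tfrac12\,l_{3-i}\sqrt{1-t^{2}}.
\]
For both choices of $l_i$, the numbers $l_{1}^{2}E_{1}$ and $l_{2}^{2}E_{2}$ are $m_{1}^{2}/E_{1}$ and $m_{2}^{2}/E_{2}$ in some order. By (\ref{ab}), condition (b) thus follows from
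\begin{equation}
\kappa^{2}\max\Big\{\frac{m_{1}^{2}}{E_{1}},\frac{m_{2}^{2}}{E_{2}}\Big\}\leq-2\kappa(1-\kappa^{2})C(\kappa+t).\label{key}
\end{equation}
The substitution $(\kappa,t)\mapsto(-\kappa,-t)$ exchanges the indices and changes the sign of $\Gamma$. It leaves (\ref{key}) unchanged. So we may assume $\kappa>0$ and $\Gamma\leq0$. By (\ref{id2}), the maximum is then $m_{2}^{2}/E_{2}$.

By (\ref{Gamma}), $\zeta=-t$ is positive and $2\kappa\leq(1+\kappa^{2})\zeta+\kappa^{2}\zeta(1-\zeta^{2})$. This inequality factors as
\[
(1-\kappa\zeta)(\kappa\zeta^{2}+\zeta-2\kappa)\geq0 .
\]
Hence $\zeta-\kappa\geq\kappa(1-\zeta^{2})\geq0$, and
\[
\kappa(1-\kappa\zeta)=\kappa(1-\zeta^{2})+\kappa\zeta(\zeta-\kappa)\leq(1+\kappa)(\zeta-\kappa).
\]
On the other hand, $m_{2}=C(1-\kappa\zeta)+S(\zeta-\kappa)$ and $E_{2}=C+\zeta S$ give
\[
m_{2}\leq C(1-\kappa)(1+\zeta)\leq2C(1-\kappa),\qquad\frac{m_{2}}{E_{2}}\leq1-\kappa\zeta.
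\]
Multiplying these estimates, $\kappa m_{2}^{2}/E_{2}\leq2C(1-\kappa^{2})(\zeta-\kappa)$. This is (\ref{key}).
\end{proof}

\subsection{The comparison theorem}

We call $(\xi,\sigma,\chi,y_{1},y_{2})\in\mathbb{R}^{N}\times\mathbb{R}^{N}\times[0,1]\times[0,\infty)^{2}$ a \textit{moment vector} if
\begin{equation}
\alpha_{1}y_{1}+\alpha_{2}y_{2}=\xi\cdot\sigma\label{mom1}
\end{equation}
and, for every calibration,
\begin{equation}
a\cdot\sigma+b\cdot\xi\leq K_{1}\alpha_{1}y_{1}+K_{2}\alpha_{2}y_{2}+\chi M_{1}+(1-\chi)M_{2}.\label{mom2}
\end{equation}
In Section \ref{S4}, $\chi$ will be the proportion of $\alpha_{1}$ in a mixture, and $y_{i}$ the contribution of $\alpha_{i}$ to the mean of $|\nabla u|^{p}$.

\begin{theorem}[Comparison]
\label{compare}Let $1<p<\infty$ and let $(\xi,\sigma,\chi,y_{1},y_{2})$ be a moment vector.
\begin{enumerate}
\item There is a simple laminate $(\theta,\xi_{1},\xi_{2})$ with mean gradient $\xi$ and mean flux $\sigma$, such that $\Gamma\leq0$ if $\xi\neq0$.
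\item If $p\geq4/3$, it can be chosen so that, in addition,
\begin{equation}
\theta\geq\chi,\qquad\theta|\xi_{1}|^{p}\leq y_{1}.\label{dom}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Step 1: the size of the flux.} Young's inequality gives two elementary calibrations. The first has $a=0$, $b=J(\xi)$, $K_{i}=1/(p\alpha_{i})$ and $M_{i}=|\xi|^{p}/p'$. It yields $|\xi|^{p}\leq y_{1}+y_{2}$, so $\alpha_{1}|\xi|^{p}\leq\xi\cdot\sigma$. The second has $b=0$, $\alpha_{2}J(a)=\sigma$, $K_{i}=1/p'$ and $M_{i}=\alpha_{2}|a|^{p}/p$. It yields $\alpha_{2}|a|^{p}\leq\xi\cdot\sigma$, so $|a|\leq|\xi|$. Therefore
\begin{equation}
\alpha_{1}|\xi|^{p-1}\leq|\sigma|\leq\alpha_{2}|\xi|^{p-1}.\label{ratio}
\end{equation}
If $\xi=0$, the laminate $(1,0,0)$ has all the required properties. Assume $\xi\neq0$, and let $\omega$ be the angle between $\xi$ and $\sigma$.

\textit{Step 2: a path of laminates.} Fix orthonormal vectors $n',n$. For $\psi\in[0,\pi/2]$, let $\xi_{2}=\cos\psi\,n'+\sin\psi\,n$, and let $\xi_{1}=\cos\psi\,n'+\nu_{1}n$ be determined by (\ref{frame}). This is a continuous path of compatible pairs from $t=-1$ to $t=1$. Let $\psi^{\ast}>0$ be the first zero of $\Gamma$ along it.

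Fix $\psi$. By (\ref{frame}), the length of the mean gradient is nondecreasing in $\theta$, and the length of the mean flux is nonincreasing. At least one of them is strictly monotone. Hence the quotient of the second length by the $(p-1)$-th power of the first decreases strictly from $\alpha_{2}$ to $\alpha_{1}$.

By (\ref{ratio}), there is a unique $\theta=\theta(\psi)$ for which this quotient equals $|\sigma|/|\xi|^{p-1}$. It depends continuously on $\psi$. After rescaling the pair, the two means have lengths $|\xi|$ and $|\sigma|$. The angle $\omega(\psi)$ between them is continuous, and $\omega(0)=0$.

\textit{Step 3: $\omega\leq\omega(\psi^{\ast})$.} Let $\xi^{\ast},\sigma^{\ast}$ be the means at $\psi^{\ast}$. Since $\Gamma=0$, Lemma \ref{two} applies for every $p$. It gives a calibration with $K_{1}=K_{2}=K$, $M_{1}=M_{2}=M$ and $a,b$ independent. By (\ref{calib}), $K>0$. By touching and (\ref{sizes}),
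\begin{equation}
a\cdot\sigma^{\ast}+b\cdot\xi^{\ast}=K\,\xi^{\ast}\cdot\sigma^{\ast}+M.\label{extreme}
\end{equation}
Since $\xi_{i}$ is a positive multiple of $b+\mu_{i}a$ and $\mu_{1}<\mu_{2}$, the vectors $b,\xi^{\ast},\sigma^{\ast},a$ lie in this order in a plane sector of angle $\vartheta<\pi$.

Suppose that $\omega>\omega(\psi^{\ast})$. Choose $a',b'$ with $|a'|=|a|$ and $|b'|=|b|$, so that $b',\xi,\sigma,a'$ lie in this order in a plane sector of angle $\max\{\vartheta,\omega\}$, and
\[
\angle(b',\xi)\leq\angle(b,\xi^{\ast}),\qquad\angle(\sigma,a')\leq\angle(\sigma^{\ast},a).
\]
This is possible because $\max\{\vartheta-\omega,0\}\leq\vartheta-\omega(\psi^{\ast})$. Enlarging the angle between $a$ and $b$ does not increase the left side of (\ref{calib}). So $(a',b',K,K,M,M)$ is again a calibration. But
\[
a'\cdot\sigma+b'\cdot\xi\geq K\,\xi^{\ast}\cdot\sigma^{\ast}+M>K\,\xi\cdot\sigma+M,
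\]
which contradicts (\ref{mom1}) and (\ref{mom2}).

Thus $\omega(\psi)=\omega$ for some $\psi\in[0,\psi^{\ast}]$. An orthogonal transformation carries the means of that laminate to $\xi$ and $\sigma$. This proves the first assertion.

\textit{Step 4: the case $\Gamma<0$.} Let $p\geq4/3$, and suppose that the laminate just found has $\Gamma<0$. Either $-1/2\leq\kappa<0$ or $\kappa\Gamma\leq0$, so Lemma \ref{two} applies. Average the touching identities with weights $\theta$ and $1-\theta$, and subtract the result from (\ref{mom2}). By (\ref{sizes}) and (\ref{mom1}),
\[
0\leq(K_{1}-K_{2})\,\alpha_{1}\big(y_{1}-\theta|\xi_{1}|^{p}\big)+(M_{2}-M_{1})(\theta-\chi).
\]
Calibration (I) gives $\theta\geq\chi$, and calibration (II) gives $y_{1}\geq\theta|\xi_{1}|^{p}$.

\textit{Step 5: the general case.} Consider the moment vector
\[
Z^{0}=\Big(\xi,\ \frac{\alpha_{1}+\alpha_{2}}{2}J(\xi),\ \frac{1}{2},\ \frac{|\xi|^{p}}{2},\ \frac{|\xi|^{p}}{2}\Big).
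\]
It satisfies (\ref{mom2}) strictly whenever $a$ and $b$ are independent. Indeed, equality would force $\xi$ to be parallel to both vectors $\alpha_{i}|\xi|^{p-2}a+b$.

For fixed $\xi$, conditions (\ref{mom1}) and (\ref{mom2}) are affine in the other variables. If $Z$ is the given moment vector, then $(1-\varepsilon)Z+\varepsilon Z^{0}$ is therefore a moment vector for $0<\varepsilon<1$, with the same strictness property. The laminate that the first assertion associates with it cannot have $\Gamma=0$, since the identity (\ref{extreme}) for that laminate would give equality in (\ref{mom2}). So Step 4 applies to it. By (\ref{sizes}), the laminates with mean gradient $\xi$ form a compact set, and we conclude by letting $\varepsilon\rightarrow0$.
\end{proof}

\begin{corollary}
\label{convex}Let $p\geq4/3$, and let the laminate be as in Theorem \ref{compare}(2). For every convex nondecreasing $\Phi:[0,\infty)\rightarrow\mathbb{R}$ there are affine functions $\ell_{1},\ell_{2}\leq\Phi$ such that
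\[
\ell_{1}'y_{1}+\ell_{2}'y_{2}+\chi\ell_{1}(0)+(1-\chi)\ell_{2}(0)\geq\theta\Phi(|\xi_{1}|^{p})+(1-\theta)\Phi(|\xi_{2}|^{p}).
\]
\end{corollary}

\begin{proof}
Let $\ell_{i}$ be the right tangent to $\Phi$ at $|\xi_{i}|^{p}$. Since $|\xi_{1}|\geq|\xi_{2}|$, we have $\ell_{1}'\geq\ell_{2}'\geq0$ and $\ell_{1}(0)\leq\ell_{2}(0)$. By (\ref{sizes}) and (\ref{mom1}), the left side minus the right side equals
\[
\Big(\ell_{1}'-\frac{\alpha_{1}}{\alpha_{2}}\ell_{2}'\Big)\big(y_{1}-\theta|\xi_{1}|^{p}\big)+\big(\ell_{2}(0)-\ell_{1}(0)\big)(\theta-\chi).
\]
This is nonnegative by (\ref{dom}).
\end{proof}

The laminate in Corollary \ref{convex} does not depend on $\Phi$. The same laminate therefore serves for all the gradient costs.

\section{Convergence of the state equation if $\delta\rightarrow0$\label{S4}}

We first let the coefficients vary arbitrarily with the horizon. The case $\delta_{j}=0$ is included.

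\begin{theorem}
\label{lower}Assume (\ref{range}). Let $\delta_{j}\geq0$ tend to zero, and let $(h^{j},g^{j})\in\mathcal{H}\times\mathcal{U}$ with $g^{j}$ bounded in $L^{p'}$. Let $u^{j}$ be the states, and put
\[
v^{j}=D_{\delta_{j}}u^{j},\qquad\sigma^{j}=h^{j}PJ(v^{j}).
\]
Then there are a subsequence and an element $(g,u,\theta,\xi_{1},\xi_{2})\in\mathcal{A}^{lam}$, with mean flux $\sigma$ and with $\Gamma\leq0$ a.e. on $\{\nabla u\neq0\}$, such that
\[
g^{j}\rightharpoonup g\text{ in }L^{p'},\qquad u^{j}\rightarrow u\text{ in }L^{p},\qquad\sigma^{j}\rightharpoonup\sigma\text{ in }L^{p'},
\]
and
\begin{equation}
\liminf_{j}\int_{\Omega}\gamma\,\Phi(|v^{j}|^{p})\,dx\geq\int_{\Omega}\gamma\big[\theta\Phi(|\xi_{1}|^{p})+(1-\theta)\Phi(|\xi_{2}|^{p})\big]dx.\label{lsc}
\end{equation}
\end{theorem}

\begin{proof}
\textit{Step 1: weak limits.} Write $h^{j}=\chi^{j}\alpha_{1}+(1-\chi^{j})\alpha_{2}$, and set
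\[
y_{1}^{j}=\chi^{j}|v^{j}|^{p},\qquad y_{2}^{j}=(1-\chi^{j})|v^{j}|^{p}.
\]
By (\ref{apriori}) and Subsection \ref{prel}, we may assume the three stated convergences, with $g\in\mathcal{U}$ and $u\in u_{0}+W_{0}^{1,p}(\Omega)$. We may also assume that $Pv^{j}\rightharpoonup\nabla u$ and $\chi^{j}\rightharpoonup\chi$. Finally, we may assume that $y_{1}^{j}$, $y_{2}^{j}$ and $\Phi(|v^{j}|^{p})$ converge weakly-$\ast$, as measures on $\Omega$, to $y_{1}$, $y_{2}$ and $\overline{\Phi}$. Testing (\ref{state}) with $\varphi\in C_{c}^{\infty}(\Omega)$ gives $-\operatorname{div}\sigma=g$ in the limit.

\textit{Step 2: the energy density.} For such $\varphi$,
\[
D_{\delta_{j}}(\varphi u^{j})=\varphi v^{j}+u^{j}D_{\delta_{j}}\varphi+R^{j},\qquad|R^{j}|\leq\delta_{j}\Vert\nabla\varphi\Vert_{\infty}|v^{j}|.
\]
Testing (\ref{state}) with $\varphi u^{j}$, we find
\[
\lim_{j}\int_{\Omega}\varphi\,h^{j}|v^{j}|^{p}dx=\int_{\Omega}(g\varphi u-u\,\sigma\cdot\nabla\varphi)\,dx=\int_{\Omega}\varphi\,\sigma\cdot\nabla u\,dx.
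\]
Thus $\alpha_{1}y_{1}+\alpha_{2}y_{2}=\sigma\cdot\nabla u$. In particular the nonnegative measures $y_{1}$ and $y_{2}$ are integrable functions. So is $\overline{\Phi}$, because $\Phi$ is Lipschitz.

\textit{Step 3: the moment inequalities.} For every calibration, the Cauchy--Schwarz inequality in $\mathcal{E}_{\delta_{j}}$ gives, almost everywhere,
\begin{align*}
a\cdot\sigma^{j}+b\cdot Pv^{j}&=\chi^{j}\big(\langle\alpha_{1}J(v^j),a\rangle+\langle v^{j},b\rangle\big)+(1-\chi^{j})\big(\langle\alpha_{2}J(v^j),a\rangle+\langle v^{j},b\rangle\big)\\
&\leq K_{1}\alpha_{1}y_{1}^{j}+K_{2}\alpha_{2}y_{2}^{j}+\chi^{j}M_{1}+(1-\chi^{j})M_{2}.
\end{align*}
Likewise, for affine functions $\ell_{1},\ell_{2}\leq\Phi$,
\[
\Phi(|v^{j}|^{p})\geq\ell_{1}'y_{1}^{j}+\ell_{2}'y_{2}^{j}+\chi^{j}\ell_{1}(0)+(1-\chi^{j})\ell_{2}(0).
\]
Both inequalities pass to the weak limit. It suffices to use countable dense families of calibrations and of affine minorants. So there is a single null set outside which $(\nabla u,\sigma,\chi,y_{1},y_{2})$ is a moment vector and
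\begin{equation}
\overline{\Phi}\geq\ell_{1}'y_{1}+\ell_{2}'y_{2}+\chi\ell_{1}(0)+(1-\chi)\ell_{2}(0)\quad\text{for all affine }\ell_{1},\ell_{2}\leq\Phi.\label{minor}
\end{equation}

\textit{Step 4: conclusion.} Apply Theorem \ref{compare} at almost every point. The laminates that satisfy its conclusions form a nonempty compact set, which depends on the moment vector with closed graph. Hence there is a measurable selection $(\theta,\xi_{1},\xi_{2})$.

If $p\geq4/3$, then $\theta\geq\chi$ gives the resource constraint. Corollary \ref{convex} and (\ref{minor}) give
\[
\overline{\Phi}\geq\theta\Phi(|\xi_{1}|^{p})+(1-\theta)\Phi(|\xi_{2}|^{p}).
\]
Since $\gamma$ is continuous and nonnegative, (\ref{lsc}) follows. If $p<4/3$, the constraint and (\ref{lsc}) are trivial by (\ref{range}).
\end{proof}

For a fixed coefficient the convergence is strong. The next lemma is the analogue, for (\ref{state}), of the convergence of states proved in \cite{Mu}.

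\begin{lemma}
\label{fixed}For $1<p<\infty$ and $(h,g)\in\mathcal{H}\times\mathcal{U}$, we have $I_{\delta}(h,g)\rightarrow I_{0}(h,g)$ as $\delta\rightarrow0$.
\end{lemma}

\begin{proof}
Let $u^{\delta}$ and $u$ be the nonlocal and the local state. Any sequence of horizons tending to zero has a subsequence along which $u^{\delta}\rightarrow u^{\ast}\in u_{0}+W_{0}^{1,p}(\Omega)$ in $L^{p}$. For $v\in u_{0}+C_{c}^{\infty}(\Omega)$, equation (\ref{state}) and item \ref{cons} of Subsection \ref{prel} give
\[
\int_{\Omega}h\langle J(D_{\delta}u^{\delta})-J(D_{\delta}v),D_{\delta}(u^{\delta}-v)\rangle dx\rightarrow\int_{\Omega}h\big(J(\nabla u)-J(\nabla v)\big)\cdot\nabla(u^{\ast}-v)\,dx.
\]
The right side tends to zero as $v\rightarrow u$ in $W^{1,p}$. By monotonicity, $\Vert D_{\delta}u^{\delta}-\nabla u\Vert_{p}\rightarrow0$ and $u^{\ast}=u$. Hence the costs converge.
\end{proof}

\section{Approximation to the optimal control problem\label{S5}}

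It remains to realize fields of laminates by classical designs. We use the standard layering construction.

\begin{lemma}
\label{recover}Let $1<p<\infty$ and $(g,u,\theta,\xi_{1},\xi_{2})\in\mathcal{A}^{lam}$. There are $h^{j}\in\mathcal{H}$, with values in $\{\alpha_{1},\alpha_{2}\}$, such that the local states of $(h^{j},g)$ converge to $u$ in $L^{p}$ and
\[
I_{0}(h^{j},g)\rightarrow I^{lam}(g,u,\theta,\xi_{1},\xi_{2}).
\]
\end{lemma}

\begin{proof}
By (\ref{sizes}), $\xi_{1},\xi_{2}\in L^{p}$. Choose fields of simple laminates $(\theta^{\varepsilon},\xi_{1}^{\varepsilon},\xi_{2}^{\varepsilon})$ that converge to $(\theta,\xi_{1},\xi_{2})$ in $L^{1}\times L^{p}\times L^{p}$ as $\varepsilon\to0$. We take them constant on each of finitely many disjoint open cubes $Q\subset\Omega$, and equal to $(1,0,0)$ elsewhere. Since $V>\alpha_{1}|\Omega|$, a small increase of $\theta^{\varepsilon}$ makes the resource constraint strict. The means $\xi^{\varepsilon},\sigma^{\varepsilon}$ converge to $\nabla u$ in $L^{p}$ and to $\sigma$ in $L^{p'}$.

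Fix $\varepsilon$. On each cube let $n$ be the normal of (\ref{frame}), chosen arbitrarily if the pair is zero. Let $\chi_{Q}$ be the $1$-periodic characteristic function of $(0,\theta^{\varepsilon})$, and let $W_{Q}$ be a periodic primitive of $\chi_{Q}-\theta^{\varepsilon}$. Put $\chi^{j}(x)=\chi_{Q}(jx\cdot n)$ on $Q$, and $\chi^{j}=1$ outside the cubes. Define
\[
h^{j}=\chi^{j}\alpha_{1}+(1-\chi^{j})\alpha_{2},\qquad\eta^{j}=\chi^{j}\xi_{1}^{\varepsilon}+(1-\chi^{j})\xi_{2}^{\varepsilon}.
\]
For large $j$ we have $h^{j}\in\mathcal{H}$.

Take $\varphi_{Q}\in C_{c}^{\infty}(Q)$ with $0\leq\varphi_{Q}\leq1$, such that the integral of $|\xi_{1}^{\varepsilon}|^{p}$ over $\{\sum_Q\varphi_{Q}\neq1\}$ is less than $\varepsilon$. Set
\[
w^{j}=u+\frac{1}{j}\sum_{Q}\varphi_{Q}\,W_{Q}(jx\cdot n)\,(\xi_{1}^{\varepsilon}-\xi_{2}^{\varepsilon})\cdot n.
\]
Below, $o(1)$ denotes a quantity that vanishes when first $j\rightarrow\infty$ and then $\varepsilon\rightarrow0$. We have $\Vert w^{j}-u\Vert_{p}=o(1)$ and $\Vert\nabla w^{j}-\eta^{j}\Vert_{p}=o(1)$. Moreover,
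\[
h^{j}J(\eta^{j})=\sigma^{\varepsilon}+(\chi^{j}-\theta^{\varepsilon})(\sigma_{1}^{\varepsilon}-\sigma_{2}^{\varepsilon}).
\]
Since $(\sigma_{1}^{\varepsilon}-\sigma_{2}^{\varepsilon})\cdot n=0$,
\[
\operatorname{div}\big(\varphi_{Q}(\chi^{j}-\theta^{\varepsilon})(\sigma_{1}^{\varepsilon}-\sigma_{2}^{\varepsilon})\big)=(\chi^{j}-\theta^{\varepsilon})(\sigma_{1}^{\varepsilon}-\sigma_{2}^{\varepsilon})\cdot\nabla\varphi_{Q}.
\]
The right side tends to zero weakly in $L^{p'}$, hence strongly in $W^{-1,p'}$. It follows that
\[
\Vert\operatorname{div}(h^{j}J(\nabla w^{j}))+g\Vert_{W^{-1,p'}}=o(1).
\]
By monotonicity, the state $u^{j}$ of $(h^{j},g)$ satisfies $\Vert\nabla u^{j}-\nabla w^{j}\Vert_{p}=o(1)$. Thus $\Vert u^{j}-u\Vert_{p}$ and $\Vert\nabla u^{j}-\eta^{j}\Vert_{p}$ are $o(1)$. Finally,
\[
\Phi(|\eta^{j}|^{p})\rightharpoonup\theta^{\varepsilon}\Phi(|\xi_{1}^{\varepsilon}|^{p})+(1-\theta^{\varepsilon})\Phi(|\xi_{2}^{\varepsilon}|^{p})\quad\text{as }j\to\infty.
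\]
So $I_{0}(h^{j},g)=I^{lam}+o(1)$, and a diagonal sequence has the required properties.
\end{proof}

\begin{theorem}
\label{main}Assume the hypotheses of Section \ref{S1}. Let $p\geq4/3$, or else let $1<p<4/3$, $\Phi=0$ and $V=\alpha_{2}|\Omega|$. Then the following hold.
\begin{enumerate}
\item The problem $(\mathcal{P}^{lam})$ has a solution with $\Gamma\leq0$ a.e. on $\{\nabla u\neq0\}$, and its minimum equals $i_{0}$. The value $i_{0}$ does not change if $h$ is required to take only the values $\alpha_{1}$ and $\alpha_{2}$.

\item $i_{\delta}\rightarrow i_{0}$ as $\delta\rightarrow0$.

\item Let $(h^{j},g^{j})$ be solutions of $(\mathcal{P}^{\delta_{j}})$ with $\delta_{j}\rightarrow0$, or a minimizing sequence of $(\mathcal{P}^{0})$. Along a subsequence,
\[
g^{j}\rightarrow g\text{ in }L^{p'},\qquad u^{j}\rightarrow u\text{ in }L^{p},\qquad\sigma^{j}\rightharpoonup\sigma\text{ in }L^{p'},
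\]
where $g$, $u$ and $\sigma$ are the source, the state and the mean flux of a solution of $(\mathcal{P}^{lam})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $i^{lam}$ be the infimum of $I^{lam}$, and let $i^{\ast}$ be the infimum of $I_{0}$ over two-valued coefficients. Lemmas \ref{fixed} and \ref{recover} give
\begin{equation}
\limsup_{\delta\rightarrow0}i_{\delta}\leq i_{0}\leq i^{\ast}\leq i^{lam}.\label{upper}
\end{equation}

Take a sequence as in the third assertion, with $\delta_{j}=0$ in the local case. Nonlocal solutions exist by Theorem \ref{exist}. The costs are bounded, so $g^{j}$ is bounded and Theorem \ref{lower} applies. The term with $G$ converges, and the term with $g$ is lower semicontinuous. With (\ref{lsc}), we obtain along a subsequence
\[
i^{lam}\leq I^{lam}(g,u,\theta,\xi_{1},\xi_{2})\leq\liminf_{j}I_{\delta_{j}}(h^{j},g^{j})\leq\limsup_{j}I_{\delta_{j}}(h^{j},g^{j})\leq i_{0}.
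\]
By (\ref{upper}), these are all equalities, and $i^{\ast}=i_{0}$. So the limit solves $(\mathcal{P}^{lam})$. Since the sequence of horizons was arbitrary, $i_{\delta}\rightarrow i_{0}$.

Each of the three terms of the cost satisfies a lower limit inequality, and their sum converges. Hence each term converges. In particular $\Vert g^{j}\Vert_{p'}\rightarrow\Vert g\Vert_{p'}$, and uniform convexity gives $g^{j}\rightarrow g$ strongly.
\end{proof}

\subsection{Case $p=2$\label{p2}}

Extend $h$ by zero outside $\Omega$. By symmetry, the left side of (\ref{state}) equals
\[
\iint\frac{h(x)+h(x')}{2}\,k_{\delta}(x'-x)\,\frac{(u(x')-u(x))(w(x')-w(x))}{|x'-x|^{2}}\,dx'dx.
\]
Up to the normalization of the kernel, this is the form $B_{h}(u,w)$ of \cite{Mu}. For $\Phi(y)=y$, the gradient term is the same form with coefficient $\gamma$, evaluated at $(u,u)$. Theorem \ref{main} therefore identifies the limit of the problem of \cite{Mu}, squared gradient included, when the coefficient is also a control and the weight in the cost is continuous.

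In this case the laminate has a simple description. The relations (\ref{means}) determine
\[
\eta_{1}=\theta\xi_{1}=\frac{\alpha_{2}\xi-\sigma}{\alpha_{2}-\alpha_{1}},\qquad\eta_{2}=(1-\theta)\xi_{2}=\frac{\sigma-\alpha_{1}\xi}{\alpha_{2}-\alpha_{1}}.
\]
If both vectors are nonzero, compatibility reads
\[
\frac{\alpha_{1}|\eta_{1}|^{2}}{\theta}+\frac{\alpha_{2}|\eta_{2}|^{2}}{1-\theta}=\xi\cdot\sigma.
\]
The left side is convex in $\theta$, with derivative $E_{2}-E_{1}$. Since $\Gamma=t$ when $p=2$, the condition $\Gamma\leq0$ selects the larger root.

\end{document}
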